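# Optimal approximation for capacitated facility location with constant overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best performance guarantee achievable for metric capacitated facility location when capacities may be exceeded by a sufficiently large constant factor. In this problem, a facility at location $i$ costs $f_i$ to open and has capacity $u_i$. Each client has a demand, which may be split among open facilities, and pays the distance traveled by each unit of it. A solution has *overload* $K$ if no facility serves more than $K$ times its capacity; the excess is not charged for.

Let $\gamma=1.463\ldots$ be the approximation threshold of the uncapacitated problem. We show that there is an absolute constant $K$ such that, for arbitrary opening costs, capacities and demands, every solution of the natural linear relaxation can be rounded with overload $K$ at no more than $\gamma$ times its cost. For every $\epsilon>0$, a randomized algorithm attains the factor $\gamma+\epsilon$ with the same $K$, in expected time polynomial in the input length, the total demand and $1/\epsilon$. Beating $\gamma$ is NP-hard for every overload. The result extends to nondecreasing load-dependent costs, and to unsplittable demands no larger than the smallest capacity. Our value of $K$ is very large. For unsplittable demands it cannot be arbitrarily close to 1: with overload $1+\epsilon$, we show that the cost is NP-hard to approximate within a factor of $\Omega(\log(1/\epsilon))$.

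## 1 Introduction

We shall study what capacities add to the difficulty of approximating facility location problems. We are given clients and potential facilities in a metric space. We must open some facilities, each at most once, and assign all of the demand to them, so as to minimize the sum of the opening and assignment costs. A *$(\rho,\rho')$-approximation algorithm* returns a solution with overload $\rho'$ whose cost is at most $\rho$ times that of the best solution respecting the capacities. Let $\gamma=1.463\ldots$ be the root of

$$\gamma=1+2e^{-\gamma}.$$

Our main result is a randomized $(\gamma+\epsilon,K)$-approximation algorithm for arbitrary capacities, where $K$ depends neither on the input nor on $\epsilon$. Its expected running time is polynomial for unit demands and, more generally, for integer demands written in unary.

Shmoys, Tardos, & Aardal [21] gave the first constant performance guarantees for metric facility location. They obtained the factor 3.16 without capacities. For equal capacities they obtained $(5.69,4.24)$ with splittable demands and $(7.62,4.29)$ with unsplittable demands, in a stricter accounting in which an enlarged facility costs proportionately more. They observed that the natural linear relaxation has an unbounded gap unless some overload is allowed, and they left open the size of the gap even without capacities.

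The uncapacitated question has now been answered. Guha & Khuller [13] proved hardness of approximation below $\gamma$; see Vygen [22] for the strengthening to NP-hardness. The upper bound was lowered by, among others, Chudak & Shmoys [11], Byrka & Aardal [7], and Li [16], who reached 1.488. In recent preprints, OpenAI [18] gave an optimal analysis of a variant of the iterative rounding of Byrka et al. [9], and Hajiaghayi, Mahdian, & Mirrokni [14] used it to attain $\gamma$. They also showed that $\gamma$ is the exact gap of the uncapacitated relaxation.

With capacities, the known bounds are much further apart. Without overload, local search gives $5+\epsilon$ in general (Bansal, Garg, & Gupta [4]) and $3+\epsilon$ for equal capacities (Aggarwal et al. [2]). An, Singh, & Svensson [3] found a stronger relaxation with a constant gap. Abrams et al. [1] rounded the natural relaxation for arbitrary capacities, with constant losses in both cost and capacity. If many copies of a facility may be opened, Mahdian, Ye, & Zhang [17] achieve the factor 2. In that easier model one can absorb $f_i/(Ku_i)$ into the distances, which gives a factor tending to $\gamma$ as $K\to\infty$. When each facility can be opened only once, we know of no published guarantee better than those of [2, 4] at any constant overload. For unsplittable demands and equal capacities, Bateni & Hajiaghayi [5] obtained $(O(\log n),1+\epsilon)$, and Behsaz, Salavatipour, & Svitkina [6] obtained constant factors with overloads $3/2$ and $4/3$.

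The obstacle to using an uncapacitated rounding is that a client whose own facilities all remain closed is sent to some other open facility. Nothing limits the number of clients sent to the same one. On the worst instances this happens to a constant fraction of the clients, and the factor $\gamma$ leaves no room to pay for moving them elsewhere.

We proceed in three steps. Section 2 shows that a client may be left unserved for a penalty proportional to its share of the fractional cost, because such a solution can be completed without further expense. Section 3 rations each facility by means of reservations and prices, and calls the algorithm of [14] on the priced instance. This gives the factor $\gamma+\epsilon$ with overload $O(\epsilon^{-1}\log(2/\epsilon))$. Section 4 removes the dependence of the overload on $\epsilon$. We identify quantities that measure how far a fractional solution is from the worst case. The loss due to capacities can be made an arbitrarily small multiple of these quantities, whereas the rounding can be made to gain a fixed multiple of them. Section 5 treats other models and proves the lower bound for unsplittable demands.

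Several ingredients are adapted from earlier work. Random openings supported by a backup facility come from [11], and greedy augmentation from [13]. The ascending process in Section 2 is modeled on primal-dual algorithms [10, 15], and adding a price to the distances is a device from [15, 17]. Two roundings are played against each other according to the spread of a client's distances in [7, 8, 16].

Our theorem settles the cost factor, but not the least overload at which it is attained. The proof gives $K<10^{23}$, and we have not tried to reduce this value. We make no claim about overload 1, or about the proportional charging of [21].

## 2 The capacitated facility location problem

Let $F$ be the set of facilities and $D$ the set of clients. The distances $c$ on $F\cup D$ are nonnegative, symmetric, and obey the triangle inequality. Facility $i$ has opening cost $f_i\ge0$ and capacity $u_i>0$, and client $j$ has demand $d_j>0$. In statements about running time, the input demands and capacities are integers. The relaxation of [21] is to

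$$\text{minimize}\quad \sum_i f_iy_i+\sum_{i,j}d_jc_{ij}x_{ij}$$

subject to

$$\sum_i x_{ij}=1\ \ (j\in D),\qquad 0\le x_{ij}\le y_i\le 1\ \ (i\in F,\ j\in D),\tag{1}$$

$$\sum_j d_jx_{ij}\le u_iy_i\ \ (i\in F).\tag{2}$$

Fix a feasible solution $(x,y)$, and write

$$C_j=\sum_i c_{ij}x_{ij},\qquad \ell_i=\sum_j d_jx_{ij},\qquad \Phi=\sum_i f_iy_i,\qquad \Gamma=\sum_j d_jC_j .$$

We may assume that every $\ell_i$ is positive, by discarding the other facilities. We shall often average over the demand served by a facility, and so we let

$$\langle\phi_{ij}\rangle_i=\frac1{\ell_i}\sum_j d_jx_{ij}\phi_{ij},\qquad\text{so that}\qquad \sum_i\ell_i\langle\phi_{ij}\rangle_i=\sum_j d_j\sum_i x_{ij}\phi_{ij}.$$

Set

$$p_i=f_iy_i/\ell_i,\qquad a_i=\langle c_{ij}\rangle_i,\qquad b_i=\langle C_j\rangle_i .$$

Then $\sum_i\ell_ip_i=\Phi$ and $\sum_i\ell_ia_i=\sum_i\ell_ib_i=\Gamma$. Finally, let $x_j(r)=\sum_{i:\,c_{ij}\le r}x_{ij}$, so that $C_j=\int_0^\infty(1-x_j(r))\,dr$.

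The only outside result needed for our rounding is the following. Let $\beta=1+2/e$.

**Theorem 1** ([14, Theorem 4.1], building on [18]) *Consider a rational metric instance with unit demands, nonnegative opening costs and no capacities, in which locations may coincide. Given any rational $(x,y)$ satisfying (1), one can find in polynomial time a nonempty set $S\subseteq F$ such that*

$$\sum_{i\in S}f_i+\sum_j\min_{i\in S}c_{ij}\le\sum_i f_iy_i+\beta\sum_j C_j .$$

By making copies of clients and scaling the opening costs, we may give the clients any nonnegative rational weights. Since there are finitely many sets $S$, a suitable set exists for real data as well. We work with real numbers for now, and discuss implementation at the end of Section 3.

We shall repeatedly use the following *sampling* procedure. It is given *rates* $\tau_i\in(0,2]$ and values $z_{ij}\in[0,y_i]$. Let

$$q_i=1-e^{-\tau_iy_i},\qquad s_{ij}=(1-e^{-\tau_iz_{ij}})/q_i .$$

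Open each facility $i$ independently with probability $q_i$. Each client $j$ has a *cutoff*, and visits the opened facilities within that distance, nearest first. At facility $i$ it leaves a fraction $s_{ij}$ of its still unassigned demand.

**Lemma 2** *Sampling has the following properties.*

1. *We have $\tau_iy_i/(1+\tau_i)\le q_i\le\tau_iy_i$ and $z_{ij}/y_i\le s_{ij}\le(1+\tau_i)z_{ij}/y_i$.*
2. *If $j$ has a finite cutoff $R$, and each unit left over is charged $R$, then its expected cost per unit of demand is*
$$\int_0^R\exp\Big(-\sum_{i:\,c_{ij}\le r}\tau_iz_{ij}\Big)\,dr .$$
3. *If $z\ge x$, then this integral is at most $\sum_i x_{ij}\big[(1-e^{-\tau_i})c_{ij}+e^{-\tau_i}R\big]$.*

**Proof:** The first claim follows from $v/(1+v)\le1-e^{-v}\le v$, the concavity of $1-e^{-v}$, and $y_i\le1$. For $r<R$, the expected fraction of the demand that costs more than $r$ is $\prod_{i:\,c_{ij}\le r}(1-q_is_{ij})$, which is the integrand in the second claim. If $z\ge x$, then by convexity the integrand is at most

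$$\sum_i x_{ij}\exp(-\tau_i\mathbf 1[c_{ij}\le r])=\sum_i x_{ij}\big(e^{-\tau_i}+(1-e^{-\tau_i})\mathbf 1[c_{ij}>r]\big).$$

Integrating gives the third claim. ∎

A *partial solution* opens some facilities, assigns a fraction $\chi_{ij}$ of the demand of $j$ to each open facility $i$, and leaves a fraction $n_j=1-\sum_i\chi_{ij}\ge 0$ unserved. Its *cost with penalties $T$* is its opening and assignment cost plus $\sum_j d_jn_jT_j$. Let

$$g_i=p_i+2a_i,\qquad P_j=2C_j+8\sum_i x_{ij}g_i,\qquad\text{so that}\qquad\sum_j d_jP_j=8\Phi+18\Gamma.\tag{3}$$

We show next that the penalties $P$ pay for serving whatever has been left out.

**Lemma 3** *Given a partial solution with overload $K$ whose cost with penalties $P$ is $Z$, we can find in polynomial time a complete solution with overload $3K+5$ and cost at most $Z$.*

**Proof:** The algorithm has three stages. It computes new penalties, makes greedy improvements, and then lets the unserved demand follow the served demand.

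*New penalties.* Increase a time $t$ from 0. Each client has a value $\alpha_j$, which equals $t$ until the client is frozen. Facility $i$ becomes *tight* at the first time $t_i$ at which

$$W_i(t)=\big\langle n_j\min(\alpha_j,t)+(1-n_j)t\big\rangle_i$$

reaches $2g_i$. Client $j$ is frozen as soon as $\sum_{i\text{ tight}}x_{ij}\ge1/2$. While $j$ is unfrozen, $W_i$ grows at rate at least $d_jx_{ij}/\ell_i$, and so every client is eventually frozen. We stop at that time $t^*$, and put $t_i=\infty$ for the facilities that are not tight.

The facilities with $t_i<\alpha_j$ carry less than half of the assignment of $j$. Hence $\alpha_j\le2\sum_i x_{ij}\min(\alpha_j,t_i)$. We also have

$$\langle n_j\min(\alpha_j,t_i)\rangle_i\le4g_i\langle n_j\rangle_i .$$

To see this, let $t'=\min(t_i,t^*)$, so that $\min(\alpha_j,t_i)=\min(\alpha_j,t')$ and $W_i(t')\le2g_i$. If $\langle n_j\rangle_i\ge1/2$, the inequality follows at once. Otherwise $t'\le4g_i$, and again it follows. Combining the two bounds,

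$$\sum_j d_jn_j\alpha_j\le8\sum_j d_jn_j\sum_i x_{ij}g_i .$$

Thus the cost with penalties $\alpha_j+2C_j$ is at most $Z$. We use these penalties from now on.

*Improvements.* Let $\mathrm{cost}_j=\sum_k\chi_{kj}c_{kj}+n_j(\alpha_j+2C_j)$. Initially no facility is marked. While some unmarked facility $i$ has $\langle\mathrm{cost}_j\rangle_i\ge p_i+a_i$, mark it and open it. For every $j$, multiply $n_j$ and all $\chi_{kj}$ by $1-x_{ij}/y_i$, and then add $x_{ij}/y_i$ to $\chi_{ij}$.

Such a step changes the cost by at most $(\ell_i/y_i)(p_i+a_i-\langle\mathrm{cost}_j\rangle_i)\le0$. It adds at most $\ell_i/y_i\le u_i$ to the load of $i$, and increases no other load. The resulting partial solution $(\chi',n')$ therefore has overload $K+1$, and $n'\le n$.

Consider a facility $i$ that is tight and unmarked, and let

$$H_i=\Big\langle\sum_{k:\,c_{ij}+c_{kj}\le t_i}\chi'_{kj}\Big\rangle_i,\qquad J_i=\big\langle n'_j\mathbf 1[\alpha_j\ge t_i]\big\rangle_i .$$

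Since $i$ is unmarked,

$$g_i>\langle c_{ij}+\mathrm{cost}_j\rangle_i\ge\langle n'_j\alpha_j\rangle_i+t_i\big(1-\langle n'_j\rangle_i-H_i\big).$$

The right-hand side is at least $t_iJ_i$. It is also at least $2g_i-t_iH_i$, because replacing $n$ by $n'$ does not decrease $W_i(t_i)$. Hence $t_iH_i>g_i>t_iJ_i$, and so $H_i>J_i$.

*Routing.* Each client $j$ sends its unserved demand to the locations $i$ with $t_i\le\alpha_j$, in proportion to $x_{ij}$. These carry at least half of its fractional assignment. The cost is therefore at most $2C_j$ per unit, and location $i$ receives at most $2\ell_iJ_i\le2u_i$.

If $i$ is marked, it serves this demand. Otherwise, it forwards the demand along the paths $i\to j\to k$ of length at most $t_i$, putting at most $2d_jx_{ij}\chi'_{kj}$ on each. These paths can carry $2\ell_iH_i$, which is enough. Every unit that reaches $i$ belongs to a client whose value $\alpha$ is at least $t_i$, so its penalty pays for the forwarding as well. By the triangle inequality, direct assignment to the final facility costs no more.

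The demand forwarded to $k$ is at most $2\sum_jd_j\chi'_{kj}$. Thus the final overload is at most $3(K+1)+2$. ∎

## 3 The facility location problem with penalties

In view of Lemma 3, it suffices to find good partial solutions. Suppose that we wish to serve demands $w_j\in[0,d_j]$, and that each unit left unserved at $j$ incurs a penalty $T_j\ge0$.

There are two natural procedures. The first applies Theorem 1 and also samples with rates $\tau_i$. If there were no capacities, its expected cost would be at most

$$A=\sum_i(1+\tau_i)f_iy_i+\sum_{i,j}w_jx_{ij}\big[(1-e^{-\tau_i})c_{ij}+e^{-\tau_i}\beta C_j\big].$$

The second only samples, with a common rate $\tau_*$, and pays the penalty on what is left. Its expected cost is at most

$$B=\tau_*\Phi+\sum_j w_j\big[(1-e^{-\tau_*})C_j+e^{-\tau_*}T_j\big].$$

The first procedure has trouble with capacities only when many clients would benefit from the same facility. In that case the second can be improved, by admitting those clients whenever the facility is sampled. We will show that this improvement pays for the trouble, even if the second procedure is rarely used.

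**Lemma 4** *Let $\tau_i\in[1/4,1]$, $\tau_*\in[1,2]$ and $\kappa\in(0,1/2]$. We can find a random partial solution for the demands $w$ that always has overload $O(\kappa^{-1}\log(1/\kappa))$, and whose expected cost with penalties $T$ is at most $(1-\kappa)A+\kappa B$.*

**Proof:** Let $m=\lceil4\ln(30/\kappa)\rceil$ and $L=60m/\kappa$. We first compute *reservations* $v_{ij}$, which are initially 0. Process the pairs with $c_{ij}<T_j$ in nonincreasing order of $T_j-c_{ij}$. For each pair, raise $v_{ij}$ as far as the following constraints allow:

$$v_{ij}\le y_i-x_{ij},\qquad\sum_{j}w_jv_{ij}\le Lu_iy_i,\qquad\sum_{i}v_{ij}\le m .$$

If the second constraint becomes tight while $(i,j)$ is processed, set the *price* of $i$ to $\pi_i=T_j-c_{ij}$. If it never becomes tight, set $\pi_i=0$. If the third constraint becomes tight while $(i,j)$ is processed, set $\theta_j=c_{ij}$. If it never becomes tight, set $\theta_j=T_j$. Let

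$$z_{ij}=x_{ij}+v_{ij},\qquad v_j(r)=\sum_{i:\,c_{ij}\le r}v_{ij},\qquad G=\sum_{i,j}w_jv_{ij}(T_j-c_{ij}).$$

These values have four properties:

$(P1)$ $\sum_j w_jz_{ij}/y_i\le(L+1)u_i$ for each $i$;

$(P2)$ $\sum_i u_iy_i\pi_i\le G/L$ and $\sum_j w_j(T_j-\theta_j)\le G/m$;

$(P3)$ if $\theta_j<T_j$, then $v_j(\theta_j)=m$;

$(P4)$ if $c_{ij}+\pi_i<\theta_j$, then $z_{ij}=y_i$.

Property $(P1)$ follows from (2). By the processing order, every pair with $w_jv_{ij}>0$ has $T_j-c_{ij}\ge\pi_i$, and every pair with $v_{ij}>0$ has $c_{ij}\le\theta_j$. This gives $(P2)$ and $(P3)$. For $(P4)$, note that the pair was processed, since $c_{ij}<\theta_j\le T_j$. Had it been stopped by the second constraint, we would have $\pi_i\ge T_j-c_{ij}$. Had it been stopped by the third, we would have $\theta_j\le c_{ij}$. Both contradict the hypothesis, so the first constraint is tight.

*With probability $1-\kappa$,* we proceed as follows. Let $\lambda_j=\sum_ix_{ij}e^{-\tau_i}$. Move each facility $i$ to a new point, attached to its old location by an edge of length $\pi_i$. Apply Theorem 1 in this metric, with client weights $w_j\lambda_j$, and open the resulting set $S$. Let $R_j=\min_{i\in S}(c_{ij}+\pi_i)$. Since $w_j\lambda_j\le d_j$, constraint (2) and $(P2)$ imply that

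$$\sum_{i\in S}f_i+\sum_j w_j\lambda_jR_j\le\Phi+\beta\sum_j w_j\lambda_jC_j+\beta G/L.\tag{4}$$

Now sample with rates $\tau_i$ and values $z$. If $R_j<\theta_j$, then $j$ has cutoff $R_j$, and sends what is left to the facility of $S$ that attains $R_j$. Otherwise, $j$ has cutoff $T_j$, and what is left remains unserved. By Lemma 2, the expected cost per unit for $j$ is at most

$$\sum_i x_{ij}(1-e^{-\tau_i})c_{ij}+\lambda_jR_j+e^{-m/4}(T_j-\theta_j).$$

This is immediate in the first case. In the second, split the integral at $\theta_j\le R_j$. The part below $\theta_j$ is bounded by the first two terms, and above $\theta_j$ the integrand is at most $e^{-m/4}$ by $(P3)$. Adding the opening costs, and using (4) and $(P2)$, we find that the expected cost is at most

$$A+\frac{\beta G}{L}+\frac{e^{-m/4}G}{m}\le A+\frac{\kappa G}{15m}.\tag{5}$$

*With probability $\kappa$,* we sample with all rates equal to $\tau_*$, values $z$ and cutoffs $T_j$, and leave the rest unserved. Since $0\le v_j(r)\le m$, concavity gives $1-e^{-\tau_*v_j(r)}\ge v_j(r)/(2m)$. Also $e^{-\tau_*x_j(r)}\ge e^{-2}>2/15$. Hence the integrand of Lemma 2 satisfies

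$$e^{-\tau_*x_j(r)}e^{-\tau_*v_j(r)}\le e^{-\tau_*x_j(r)}-\frac{v_j(r)}{15m}.$$

As $\int_0^{T_j}v_j(r)\,dr=\sum_iv_{ij}(T_j-c_{ij})$, the expected cost is at most

$$B-\frac{G}{15m}.\tag{6}$$

Averaging (5) and (6) with weights $1-\kappa$ and $\kappa$ proves the bound on the cost.

By Lemma 2 and $(P1)$, sampling assigns at most $3(L+1)u_i$ to facility $i$. By $(P4)$ and $(P1)$, the demand sent to $i$ as a member of $S$ is at most $(L+1)u_i$. The overload is thus at most $4(L+1)$. ∎

Let us apply Lemma 4 with $w=d$, $T=P$, $\tau_i=\gamma-1$ and $\tau_*=\gamma$. Then

$$A=\gamma\Phi+(1+2e^{-\gamma})\Gamma=\gamma(\Phi+\Gamma),$$

and (3) gives $B\le6(\Phi+\Gamma)$. Take $\kappa=\epsilon/10$, where $0<\epsilon\le1$, and complete the solution by Lemma 3. The expected cost is at most $(\gamma+\epsilon/2)(\Phi+\Gamma)$.

We now turn to the implementation. The argument only needs $d_j\ge1/2$, and will also apply in Section 4. If $\Phi+\Gamma=0$, we open the support of $y$ and use the assignment $x$, so assume otherwise.

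To call Theorem 1, round each weight $w_j\lambda_j$ up to a multiple of $\epsilon/20$, and make one copy of the client for each such unit. This creates $O(\sum_jd_j/\epsilon)$ copies, and is the only reason that the running time depends on the total demand. Since $\lambda_j<0.8$, the rounded weight is still at most $d_j$. Hence (4) holds with an additional term of at most $\epsilon\Gamma/5$.

The probabilities, fractions and rates used in sampling, and the values $\lambda_j$, are computed to polynomially many bits. The deterministic steps are valid for arbitrary rational data. Our upper bounds on costs and loads are Lipschitz functions of the approximated numbers, with constants at most exponential in a polynomial of the input length. We can therefore keep the additional cost below $\epsilon(\Phi+\Gamma)/20$ and the additional overload below 1.

The expected cost is now at most $(\gamma+3\epsilon/4)(\Phi+\Gamma)$. By Markov's inequality, an expected $O(1/\epsilon)$ independent trials produce a solution of cost at most $(\gamma+\epsilon)(\Phi+\Gamma)$. Starting from an optimal solution of the relaxation, we obtain the following theorem.

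**Theorem 5** *For $0<\epsilon\le 1$, the metric capacitated facility location problem has a randomized $(\gamma+\epsilon,\,O(\epsilon^{-1}\log(2/\epsilon)))$-approximation algorithm, with expected running time polynomial in the input length, the total demand and $1/\epsilon$.*

## 4 A two-round sampling algorithm

In the calculation above, $B$ would equal $A$ if the penalties were $3C_j$. In this section we use a preliminary round of sampling to build backup routes that cost $3C_j$ on average, up to an error term. We then show that the rounding gains a fixed multiple of this error term.

The error is expressed by the following quantities:

$$I_i=\langle|c_{ij}-C_j|\rangle_i,\qquad V_i=\frac1{b_i}\sum_{k\in F}\frac{\langle C_jx_{kj}\rangle_i^2}{y_k},\qquad\nu_i=\big\langle\mathbf 1[C_j<b_i/30]\big\rangle_i ,$$

with $V_i=0$ if $b_i=0$. Here $I_i$ measures how unequal the distances of a client are. The value $V_i$ is large if the clients of $i$ tend to share their other facilities. The value $\nu_i$ is the fraction of the load of $i$ that comes from clients with unusually small $C_j$. Note that $a_i\le b_i+I_i$, and that $V_i\le b_i$ because $x_{kj}\le y_k$. Let

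$$I=\sum_i\ell_iI_i,\qquad\Delta=I+\sum_i\ell_i\big((p_i-b_i)^++V_i\big),\qquad N=\sum_i\ell_ib_i\nu_i .$$

In the *first round*, we sample with all rates equal to $1/5$, with $z=x$, and with infinite cutoffs. The assignments made in this round are kept. For the rest of the section, $q_k$ and $s_{kj}$ refer to this round, so that

$$q_k\ge y_k/6,\qquad x_{kj}/y_k\le s_{kj}\le1.2\,x_{kj}/y_k.\tag{7}$$

Let $X_k$ indicate that $k$ is opened. The fraction of the demand of $j$ that remains is

$$U_j=\prod_k(1-s_{kj}X_k),\qquad\text{and}\qquad E[U_j]=e^{-1/5}.$$

The expected assignment cost for $j$, per unit of $d_j$, is $\int_0^\infty(e^{-x_j(r)/5}-e^{-1/5})\,dr$. The function $e^{-v/5}$ has second derivative at least $4/125$ on $[0,1]$, and so on this interval

$$e^{-v/5}-e^{-1/5}\le(1-e^{-1/5})(1-v)-\tfrac2{125}v(1-v).$$

Furthermore,

$$2\int_0^\infty x_j(r)(1-x_j(r))\,dr=\sum_{i,k}x_{ij}x_{kj}|c_{ij}-c_{kj}|\ge\sum_ix_{ij}|c_{ij}-C_j|.$$

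The first round therefore has overload 1.2, and expected cost at most

$$\Phi/5+(1-e^{-1/5})\Gamma-I/125.\tag{8}$$

Next we describe the backup routes. For each facility location $i$, open or not, give the route $i\to j\to k$ the length $c_{ij}+c_{kj}$ and the weight

$$\mu_i(j,k)=d_jx_{ij}x_{kj}/\ell_i .$$

The weights of the routes from $i$ sum to 1, and their mean length is $a_i+b_i$. Let $\omega_i(r)$ be the weight of those of length at most $r$, and let $r_i=2(a_i+b_i)$. By Markov's inequality, $\omega_i(r_i)\ge1/2$. Define

$$M_i(r)=\sum_{(j,k):\,c_{ij}+c_{kj}\le r}\mu_i(j,k)X_k/q_k,\qquad h_i(r)=(1-4M_i(r))^+ .$$

A unit of demand that needs backup at a client $j$ is divided among the locations $i$ in the proportions $x_{ij}$. Each unit directed to $i$ is spread over the routes from $i$ of length at most $r_i$, shortest first. Route $(j',k)$ takes at most $4\mu_i(j',k)X_k/q_k$ of it. A fraction $h_i(r_i)$ does not fit, and stays unserved at its client.

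For $r\le r_i$, the fraction not placed on routes of length at most $r$ is $h_i(r)$. Hence the cost of the backup with penalties $P$, per unit at client $j$, is at most

$$T_j=\sum_ix_{ij}\Big(c_{ij}+\int_0^{r_i}h_i(r)\,dr+h_i(r_i)P_j\Big).\tag{9}$$

Even if all demand uses the backup, facility $k$ receives at most

$$\sum_i\ell_i\sum_j4\mu_i(j,k)/q_k=4\ell_k/q_k\le24u_k.\tag{10}$$

**Lemma 6** $\;E\big[\sum_jd_jU_j(T_j-3C_j)\big]\le10^8(\Delta+N)$.

**Proof:** Let $o_{ik}=\langle x_{kj}\rangle_i$ be the weight of the routes from $i$ that end at $k$. Then $o_{ik}\le y_k$ and $\sum_ko_{ik}=1$. Set

$$\delta_i=\sum_k o_{ik}^2/y_k\le1,\qquad\eta_{ij}=\sum_ko_{ik}x_{kj}/y_k .$$

We have $\langle\eta_{ij}\rangle_i=\delta_i$. By the Cauchy–Schwarz inequality,

$$\langle C_j\eta_{ij}\rangle_i\le\sqrt{\delta_ib_iV_i}\le(\delta_ib_i+V_i)/2.\tag{11}$$

We claim also that

$$\delta_ib_i\le2\nu_ib_i+1800V_i.\tag{12}$$

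We may suppose that $b_i>0$. Write $o_{ik}=o'_{ik}+o''_{ik}$, where $o'_{ik}$ is the contribution of the clients with $C_j<b_i/30$. Then $\sum_k(o'_{ik})^2/y_k\le\sum_ko'_{ik}=\nu_i$. Since $o''_{ik}\le30\langle C_jx_{kj}\rangle_i/b_i$, we also have $\sum_k(o''_{ik})^2/y_k\le900V_i/b_i$. Now (12) follows from $(o'+o'')^2\le2(o')^2+2(o'')^2$.

Let $E_j$ denote expectation under the distribution with density $U_j/E[U_j]$. Since $U_j$ is a product, the $X_k$ remain independent under this distribution, and

$$q_k(1-s_{kj})\le E_j[X_k]=\frac{q_k(1-s_{kj})}{1-q_ks_{kj}}\le q_k .$$

Fix $i$ and $r$, and abbreviate $M=M_i(r)$ and $\omega=\omega_i(r)$. The coefficient of $X_k/q_k$ in $M$ is at most $o_{ik}$. Thus (7) gives

$$\omega-1.2\,\eta_{ij}\le E_j[M]\le\omega,\qquad\mathrm{Var}_j(M)\le\sum_ko_{ik}^2/q_k\le6\delta_i .$$

Let $\omega'=\max(\omega,1/2)$. Since $(1-M/\omega')^2\ge1-2M/\omega'\ge1-4M$, we have $h_i(r)\le(1-M/\omega')^2$. The number $1-E_j[M]/\omega'$ lies in $[0,1]$, and so is at least its square. Therefore

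$$E_j[h_i(r)]\le1-\frac{E_j[M]}{\omega'}+4\,\mathrm{Var}_j(M)\le(1-2\omega_i(r))^++3\eta_{ij}+24\delta_i.\tag{13}$$

We use (13) to bound $\sum_jd_jE_j[T_j]$. The integral of $(1-2\omega_i(r))^+$ is at most the mean route length $a_i+b_i$. Hence the first two terms of (9) contribute at most

$$\sum_i\ell_i(2a_i+b_i+27\delta_ir_i)\le3\Gamma+108\sum_i\ell_i\delta_ib_i+54I.\tag{14}$$

For the last term of (9), observe that

$$g_i\le3b_i+(p_i-b_i)^++2I_i,\qquad b_i\le30C_j+b_i\mathbf 1[C_j<b_i/30].$$

By (3), we can thus write $P_j\le722C_j+\xi_j$, where $\xi_j\ge0$ and $\sum_jd_j\xi_j\le24(\Delta+N)$. At $r=r_i$, the term $(1-2\omega_i(r))^+$ in (13) vanishes. Using $h_i\le1$ and (11), we see that the last term of (9) contributes at most

$$24(\Delta+N)+722\sum_i\ell_i\big(25.5\,\delta_ib_i+1.5\,V_i\big).\tag{15}$$

By (12), $\sum_i\ell_i\delta_ib_i\le1800\Delta+2N$. Adding (14) and (15) now gives

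$$\sum_jd_jE_j[T_j]\le3\Gamma+10^8(\Delta+N).$$

The lemma follows, since $E[U_j(T_j-3C_j)]=e^{-1/5}(E_j[T_j]-3C_j)$. ∎

In the *second round*, we apply Lemma 4 to the remaining demands $w_j=d_jU_j$, with the penalties (9). Let $\bar\tau=\gamma-6/5=0.263\ldots$ and $\tau_*=1+\bar\tau$. We adjust the rate of each facility according to how useful it still is. Set

$$Y_i=2e^{-\tau_*}\langle U_jC_j\rangle_i,\qquad\zeta_i=\frac{Y_i-p_i}{500(p_i+b_i)},\qquad\tau_i=\bar\tau+\zeta_i .$$

Here and below, fractions with denominator $p_i+b_i=0$ are taken to be 0. Since $0.56<2e^{-\tau_*}<0.6$, we have $0\le Y_i\le0.6\,b_i$ and $|\zeta_i|\le1/500$. These rates are thus allowed in Lemma 4. Let $A_0$ be the value that $A$ would have if all rates were $\bar\tau$, namely

$$A_0=\tau_*\Phi+(1+2e^{-\tau_*})\sum_jd_jU_jC_j .$$

**Lemma 7** $\;E[A-A_0]\le I/250-10^{-5}(\Delta-I)$.

**Proof:** By the definition of $A$,

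$$A-A_0=\sum_i\ell_i\Big[\zeta_ip_i+(e^{-\zeta_i}-1)\,e^{-\bar\tau}\big\langle U_j(\beta C_j-c_{ij})\big\rangle_i\Big].$$

The quantity $e^{-\bar\tau}\langle U_j(\beta C_j-c_{ij})\rangle_i$ differs from $Y_i$ by at most $I_i$. Let $Q_i=(Y_i-p_i)^2/(p_i+b_i)$. Since $e^{-\zeta_i}-1\le-\zeta_i+\zeta_i^2$ and $|e^{-\zeta_i}-1|\le2|\zeta_i|$, the expression in brackets is at most

$$\zeta_i(p_i-Y_i)+\zeta_i^2Y_i+2|\zeta_i|I_i\le-Q_i/1000+I_i/250 .$$

It remains to show that $E[Q_i]\ge((p_i-b_i)^++V_i)/100$.

*Case 1: $p_i\ge b_i$.* Then $p_i-Y_i\ge0.4\,p_i$, and so $Q_i\ge0.08\,p_i$. This suffices, because $(p_i-b_i)+V_i\le p_i$.

*Case 2: $p_i<b_i$.* Then $E[Q_i]\ge\mathrm{Var}(Y_i)/(2b_i)$. By (7),

$$-\mathrm{Cov}(U_j,X_k)=q_k(1-q_k)s_{kj}\prod_{k'\ne k}(1-q_{k'}s_{k'j})\ge q_k(1-q_k)e^{-1/5}x_{kj}/y_k .$$

The variables $X_k-q_k$ are orthogonal, and $q_k(1-q_k)\ge e^{-1/5}y_k/6$. Bessel's inequality gives

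$$\mathrm{Var}\big(\langle U_jC_j\rangle_i\big)\ge\sum_k\frac{\mathrm{Cov}(\langle U_jC_j\rangle_i,X_k)^2}{q_k(1-q_k)}\ge\frac{e^{-3/5}}{6}\,b_iV_i\ge0.09\,b_iV_i .$$

Hence $E[Q_i]\ge(0.56)^2(0.09)V_i/2\ge V_i/100$. ∎

We can now put the two rounds together.

**Lemma 8** *For each $\kappa\in(0,1/2]$, we can find a random complete solution that always has overload $O(\kappa^{-1}\log(1/\kappa))$, and whose expected cost is at most*

$$\gamma(\Phi+\Gamma)-\Delta/200000+10^8\kappa(\Delta+N).$$

**Proof:** Run the two rounds. Pass the demand left unserved by the second round to the backup routes, and complete the resulting partial solution by Lemma 3. The bound on the overload follows from (7), (10), and Lemmas 3 and 4.

The expected cost is at most (8) plus the expectation of

$$(1-\kappa)A+\kappa B=A_0+(1-\kappa)(A-A_0)+\kappa e^{-\tau_*}\sum_jd_jU_j(T_j-3C_j).$$

Since $\tau_*+1/5=\gamma$, we have $E[A_0]=\tau_*\Phi+(e^{-1/5}+2e^{-\gamma})\Gamma$. Adding this to (8) gives $\gamma(\Phi+\Gamma)-I/125$. By Lemma 7, the second term has expectation at most $I/250-(\Delta-I)/200000$. By Lemma 6, the third has expectation at most $10^8\kappa(\Delta+N)$. The lemma follows by addition. ∎

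For small $\kappa$, only the term in $N$ is not paid for. But $N$ is large only when many clients lie near other clients that are much cheaper to serve. We can then gain by moving a little demand to those clients before we begin.

Call $j$ *low at $i$* if $C_j<b_i/10$. Let

$$\tilde\nu_i=\langle\mathbf 1[j\text{ is low at }i]\rangle_i,\qquad\tilde N=\sum_i\ell_ib_i\tilde\nu_i,\qquad\sigma=10^{-7}.$$

For each $i$, every client $j$ sends $\sigma d_jx_{ij}\tilde\nu_i$ units to location $i$, and every client $j$ that is low at $i$ receives $\sigma d_jx_{ij}$ units from there. Both amounts total $\sigma\ell_i\tilde\nu_i$. Since $c_{ij}\le C_j+|c_{ij}-C_j|$, the cost of this movement is at most

$$\sigma\sum_i\ell_i\big(\tilde\nu_ib_i+I_i+\tilde\nu_ib_i/10+I_i\big)=\sigma(1.1\tilde N+2I).$$

The new demands $d'_j$ lie between $d_j/2$ and $3d_j/2$. Hence $(x,y)$ is feasible for them if the capacities are doubled. Use primes for the quantities of this new instance. The values $C_j$ and $\Phi$ are unchanged, and

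$$\Gamma'\le\Gamma-0.9\,\sigma\tilde N,\qquad\Delta'\ge I'\ge I/2 .$$

Moreover $b'_i\le3b_i$, so a client with $C_j<b'_i/30$ was low at $i$. It follows that

$$N'=\sum_ib'_i\sum_{j:\,C_j<b'_i/30}d'_jx_{ij}\le5\tilde N .$$

Apply Lemma 8 to the new instance with $\kappa=10^{-17}$. Assign each unit of the original demand in the same way as the demand of the client at which it ended up. By the triangle inequality, the expected cost is at most

$$\gamma(\Phi+\Gamma)+\big[\sigma(1.1-0.9\gamma)+5\cdot10^{-9}\big]\tilde N+\big[2\sigma I-(5\cdot10^{-6}-10^{-9})\Delta'\big].$$

The first bracket is negative because $1.1-0.9\gamma<-0.2$. The second is nonpositive because $\Delta'\ge I/2$. Thus the expected cost is at most $\gamma(\Phi+\Gamma)$.

The overload is at most $2\big(3(4(L+1)+26)+5\big)$, where $L=60\cdot171\cdot10^{17}$. This is less than $10^{23}$. Some outcome costs no more than the expectation, and the implementation of Section 3 applies since every $d'_j\ge1/2$. We have proved our main theorem.

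**Theorem 9** *There is an absolute integer constant $K$ with the following property. For every metric instance and every feasible solution of (1)–(2), there is a solution with overload $K$ whose cost is at most $\gamma$ times the fractional cost. Moreover, for every $\epsilon>0$ there is a randomized $(\gamma+\epsilon,K)$-approximation algorithm, with expected running time polynomial in the input length, the total demand and $1/\epsilon$.*

The factor $\gamma$ is optimal in both parts of the theorem. If all demands are 1 and all capacities are $|D|$, then the capacities play no role, whatever the overload. For these instances the gap of the relaxation comes arbitrarily close to $\gamma$ [13, 14], and it is NP-hard to achieve any constant factor below $\gamma$ [13, 22].

The first part of the theorem also needs an overload well above 1. Take $\lfloor Kn\rfloor+1$ clients of unit demand and two facilities, all at one point. One facility is free and has capacity $n$. The other costs 1 and can serve everyone. Every solution with overload $K$ costs 1, whereas the fractional optimum tends to $1-1/K$ as $n\to\infty$. Hence $K\ge\gamma/(\gamma-1)>3.15$. We do not know whether this overload suffices.

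## 5 Unsplittable flows and load-dependent costs

Suppose first that each client must be served by a single facility. As in [21], we use the rounding theorem of Shmoys & Tardos [20] for the generalized assignment problem. Given a fractional assignment of clients to facilities, it finds in polynomial time an integral one of no greater cost, in which each load has grown by at most $\max_jd_j$. Applying it to the solution of Theorem 9 gives the following.

**Theorem 10** *For metric instances with unsplittable flows in which $\max_jd_j\le\min_iu_i$, there is a randomized $(\gamma+\epsilon,K+1)$-approximation algorithm, with running time as in Theorem 9.*

The hypothesis holds for every feasible instance with equal capacities.

Next suppose that serving an integer load $v$ at location $i$ costs $\psi_i(v)$. Here $\psi_i$ is any nondecreasing function with $\psi_i(0)=0$, given by a table that may contain infinite entries. Demands may be split into integer amounts. The model of [21] with multiple facilities at a location is the case $\psi_i(v)=f_i\lceil v/u\rceil$.

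For each $k\ge0$ such that $2^k\le\sum_jd_j$ and $\psi_i(2^k)$ is finite, create a facility at $i$ with cost $\psi_i(2^k)$ and capacity $2^{k+1}$. A load in $[2^k,2^{k+1})$ can be served by this facility at no greater cost, so the optimum does not increase. Apply Theorem 9, and make the flows integral by solving a transportation problem.

If $k$ is the largest index opened at $i$, then the total load $v_i$ there is at most $K2^{k+2}$. We have therefore paid at least $\psi_i(\lceil v_i/(4K)\rceil)$ at $i$, which proves the next theorem.

**Theorem 11** *For metric instances with nondecreasing load-dependent costs, one can find, with running time as in Theorem 9, an assignment with loads $v_i$ whose assignment cost plus $\sum_i\psi_i(\lceil v_i/(4K)\rceil)$ is at most $\gamma+\epsilon$ times the optimum.*

Finally, we show that the overload in Theorem 10 cannot be brought arbitrarily close to 1, even if $\gamma$ is replaced by any other constant. We adapt the reduction from 3-dimensional matching to 4-partition of Garey & Johnson [12]. In that reduction, the numbers identify the elements. Ours only need to distinguish elements that are close to each other, and so they can be of constant size.

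Petrank [19] showed that there are constants $b\ge3$ and $\eta>0$ for which the following problem is NP-hard. We are given disjoint sets $X,Y,Z$ of size $n$, and a set $\mathcal M\subseteq X\times Y\times Z$ in which each element occurs at most $b$ times. We must distinguish the case in which $\mathcal M$ contains $n$ disjoint triples from the case in which it contains at most $(1-\eta)n$. We may assume that every element occurs in some triple.

Fix a positive integer $R$. Form the graph that joins each triple to its three elements, and let $c$ be its shortest-path distance, truncated at $R$. Greedily give each element $w$ a color $\mathrm{col}(w)\in\{1,\ldots,H\}$, where $H=(b+1)^{2R}$, so that distinct elements within graph distance $2R$ have different colors.

At each triple, place a facility of cost 0 and one client. At each element, place as many clients as there are triples containing it. Call one of these clients *true* and the others *spare*. The demands, and the common capacity $u$, are the following nine-digit numbers in base $5H$.

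| | leading digit | role digits | color digits | last digit |
|---|---|---|---|---|
| client at $(x,y,z)\in\mathcal M$ | 1 | $1,0,0,0$ | $H-\mathrm{col}(x),\ H-\mathrm{col}(y),\ H-\mathrm{col}(z)$ | 0 |
| client at $x\in X$ | 1 | $0,1,0,0$ | $\mathrm{col}(x),0,0$ | 2 if true, 0 if spare |
| client at $y\in Y$ | 1 | $0,0,1,0$ | $0,\mathrm{col}(y),0$ | 0 if true, 1 if spare |
| client at $z\in Z$ | 1 | $0,0,0,1$ | $0,0,\mathrm{col}(z)$ | 0 if true, 1 if spare |
| capacity $u$ | 4 | $1,1,1,1$ | $H,H,H$ | 2 |

There are $4|\mathcal M|$ clients, each demand exceeds $u/5$, and the total demand is $|\mathcal M|u$. Let $\epsilon<1/u$. Since loads are integers, an unsplittable solution with overload $1+\epsilon$ gives every facility exactly four clients, of total demand exactly $u$.

No carries occur when four demands are added. Hence each facility has one client of each role, and its three element clients have the colors required by its triple client. The last digit shows that these three are all true or all spare.

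Suppose that $\mathcal M$ contains $n$ disjoint triples. Assign to each facility its own client and one client from each of its elements, using the true clients for these $n$ triples. The cost is at most $|\mathcal M|u\le bnu$.

Suppose instead that $\mathcal M$ contains at most $(1-\eta)n$ disjoint triples, and consider any solution with overload $1+\epsilon$. Exactly $n$ facilities serve true clients. Take one of them whose four clients all lie at distance less than $R$ from it. Each of its element clients is within graph distance $2R$ of the corresponding element of its triple client, and has the same color. So it is located at that element.

Facilities of this kind therefore yield disjoint triples of $\mathcal M$. At least $\eta n$ facilities must then serve some client at distance $R$, and the cost is at least $\eta nRu/5$.

The two cases differ by a factor of at least $\eta R/(5b)$. Since $u=2^{O(R)}$, for every sufficiently small $\epsilon$ we can choose $R=\Omega(\log(1/\epsilon))$ with $u<1/\epsilon$. This gives our last theorem.

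**Theorem 12** *There is a constant $c_0>0$ such that, for every sufficiently small fixed $\epsilon>0$, the metric capacitated facility location problem with unsplittable flows has no deterministic polynomial-time $(c_0\log(1/\epsilon),\,1+\epsilon)$-approximation algorithm unless $\mathrm P=\mathrm{NP}$. This holds even with equal capacities, zero opening costs, and integer demands smaller than $1/\epsilon$.*
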